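\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\og}{\overline{g}}
\newcommand{\ind}[1]{[\![#1]\!]}

\title{A Simpler Convergence Proof for Coarse and Fine-grained\\ Multi-Graph Multi-Label Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cfMGML method of Wang, Zhao, Wang and Zhang learns to label graphs and bags of graphs by running subgradient descent, with step size $1/(\lambda t)$, on a thresholding rank loss. Their main theorem states that this step reaches accuracy $\sigma$ in $\Oh(K^2/(\lambda\sigma))$ iterations, where $K$ is the largest kernel value. The original proof imports a bound containing $\ln T$ and treats that factor as a constant. Known proofs that remove the logarithm either change the step size or need a separate inductive estimate of the distance to the optimum. We give a self-contained proof, for the original step size, that uses one telescoping sum. After multiplication by $\lambda t$, the error vector follows a perceptron-type recursion, and its squared length controls both parts of the objective gap at once. The best of $T$ iterates is within $64K/(\lambda T)$ of optimal, for any numbers of bags and classes and any starting point, with or without projection.
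\end{abstract}

\section{Introduction}

In multi-graph multi-label learning, an object such as an image is described by a bag of graphs and carries several labels. The cfMGML method \citep{wang2020} scores graphs through a graph kernel and scores a bag by its best graph. Training runs for $R$ rounds. Each round fixes a representative graph for every bag and class, and then applies subgradient descent to the resulting convex objective. Theorem~1 of that paper states that the descent step finds a solution within $\sigma$ of optimal in $\Oh(K^2/(\lambda\sigma))$ iterations, with total time $\Oh(n^2K^2RC/(\lambda\sigma))$. Here $n$ is the number of bags, $C$ the number of classes and $\lambda$ the regularization parameter.

The proof given there quotes the $\Oh(\ln T/T)$ bound of Pegasos \citep{pegasos} for the best iterate, and then regards $\ln T$ as a constant. Since $T$ grows as $\sigma\to0$, a further argument is needed. The literature offers two kinds. 1.)~One can keep the step size $1/(\lambda t)$, prove by induction that the squared distance to the optimum is $\Oh(1/t)$, and insert that estimate into a second summation over the later iterates \citep{rakhlin2012,shamir2013}. 2.)~One can switch to the step size $2/(\lambda(t+1))$, for which a single weighted sum telescopes \citep{lacoste2012}.

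Each route has a cost. The first needs two separate arguments and estimates of harmonic sums. The second is the simplest proof we know of a $1/T$ rate, but it concerns a different sequence of iterates. Its authors point out that their sum no longer telescopes for step sizes such as $1/(\lambda t)$, and they refer back to the inductive distance estimate for that case.

This paper shows that one sum suffices for the original step size too. The usual analysis of this step size follows $t\|W_t-W^*\|^2$, where $W_t$ is the iterate and $W^*$ the optimum, and it incurs an error of order $1/t$ per step. We follow $t^2\|W_t-W^*\|^2$, which incurs a constant error per step. The proof then needs no separate distance lemma, no choice of a final segment of iterates, no harmonic sum and no preliminary bound on the iterates. The $1/T$ rate itself is known from the works above; our contribution is the argument.

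Section~2 sets up the problem and gives the complete proof. Section~3 compares it with earlier proofs and with the printed statement. Section~4 credits related work, and Section~5 concludes.

\section{The Proposed Solution}

We recall the optimization problem, outline the idea, and then prove the theorem.

\subsection{Problem Definition}

Let $\mathcal B_1,\dots,\mathcal B_n$ be finite bags of graphs. Bag $i$ has a label set $Y_i^+\subseteq\{1,\dots,C\}$ with complement $Y_i^-$. Put $a_i=|Y_i^+|$ and $b_i=|Y_i^-|$. Let $k(g,g')=\langle\phi(g),\phi(g')\rangle$ be the graph kernel, and let $K>0$ be its largest value on the training graphs, so that $\|\phi(g)\|^2\le K$. A model is a tuple $W=(w_1,\dots,w_C)$ of vectors in the span of the training features, with $\|W\|^2=\sum_c\|w_c\|^2$.

During a round the representatives $\og_{i,c}\in\mathcal B_i$ are fixed, so the scores $F_{i,c}=\langle w_c,\phi(\og_{i,c})\rangle$ are linear in $W$. For $\lambda>0$ the objective is
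\[
\Lo(W)=\frac\lambda2\|W\|^2+H(W),\qquad H(W)=\frac1n\sum_{i=1}^n\ell_i(W),
\]
where
\[
\ell_i=\frac1{a_i^2}\sum_{p}|1-F_{i,p}|_+
+\frac1{b_i^2}\sum_{q}|1+F_{i,q}|_+
+\frac1{a_ib_i}\sum_{p,q}|2+F_{i,q}-F_{i,p}|_+ .
\]
Here $|x|_+=\max\{x,0\}$. Throughout, $p$ ranges over $Y_i^+$ and $q$ over $Y_i^-$, and terms with an empty index set are omitted.

As in the proof of \citet{wang2020}, the task is to bound the gap between $\min_t\Lo(W_t)$ and the minimum of this convex objective. Running time counts arithmetic operations, comparisons and kernel evaluations at unit cost.

\subsection{Overview of the Proof}

The gap $\Lo(W_t)-\Lo(W^*)$ is the sum of $\frac\lambda2\|W_t-W^*\|^2$ and a nonnegative remainder. Consider the squared length of $X_t=\lambda t(W_t-W^*)$. Each step adds at most a constant to it and subtracts $2\lambda t$ times the remainder. Hence the length itself, which measures the first part of the gap, and the total amount subtracted, which measures the second, are bounded together.

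\subsection{The Algorithm}

Write $\ind{\cdot}$ for the indicator function. Differentiating the active hinges gives the vector $G(W)$ with components $G(W)_c=\frac1n\sum_i\theta_{i,c}\,\phi(\og_{i,c})$, where
\begin{align*}
\theta_{i,p}&=-\frac{\ind{F_{i,p}\le1}}{a_i^2}-\frac{\#\{q:F_{i,p}-F_{i,q}\le2\}}{a_ib_i},\\
\theta_{i,q}&=\frac{\ind{F_{i,q}\ge-1}}{b_i^2}+\frac{\#\{p:F_{i,p}-F_{i,q}\le2\}}{a_ib_i}.
\end{align*}
This is a subgradient of the convex function $H$. Since $|\theta_{i,p}|\le2/a_i$ and $|\theta_{i,q}|\le2/b_i$, we have $\sum_c\theta_{i,c}^2\le8$. So $G(W)$ is an average of $n$ vectors of squared norm at most $8K$. For all $W$ and $W'$, therefore,
\begin{equation}\label{eq:sub}
H(W)-H(W')\le\langle G(W),W-W'\rangle,\qquad \|G(W)\|^2\le8K .
\end{equation}

Let $\Omega$ be the closed ball of radius $\rho\in(0,\infty]$ about the origin, and let $\Pi$ be the Euclidean projection onto it. The case $\rho=\infty$ means no projection. From any $W_0$, the $t$-th iteration computes
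\begin{equation}\label{eq:update}
W_t=\Pi\Big(W_{t-1}-\frac1{\lambda t}\big(\lambda W_{t-1}+G(W_{t-1})\big)\Big).
\end{equation}
This is the projected subgradient step described in the text of \citet{wang2020}.\footnote{Their displayed subgradient and pseudocode contain slips in signs and normalization. We use the true subgradient of their objective and the true projection. The radius is discussed in Section~3.2.}

\medskip
\noindent\textbf{Convergence Analysis.} Besides \eqref{eq:sub}, we use only the elementary fact that $\Pi$ does not increase the distance to any point of $\Omega$. The function $\Lo$ is continuous, coercive and strictly convex, so it has a unique minimizer $W^*$ on $\Omega$.

\begin{theorem}\label{thm}
For every starting point $W_0$ and every $T\ge1$,
\[
\min_{1\le t\le T}\Lo(W_t)\le\Lo(W^*)+\frac{64K}{\lambda T}.
\]
Thus $T=\lceil64K/(\lambda\sigma)\rceil$ iterations give a solution within $\sigma$ of optimal. Over $R$ rounds, these iterations and the selection of the best iterate take $\Oh\big((n^2C+nC\log C)RT\big)$ time. If $\rho\ge2/\sqrt\lambda$, then $W^*$ is the unconstrained minimizer of $\Lo$.
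\end{theorem}

\begin{proof}
Expanding the square gives
\begin{equation}\label{eq:split}
\Lo(W)-\Lo(W^*)=D(W)+\frac\lambda2\|W-W^*\|^2,
\end{equation}
where $D(W)=H(W)-H(W^*)+\lambda\langle W^*,W-W^*\rangle$ is convex and vanishes at $W^*$. For $W\in\Omega$ we have
\begin{equation}\label{eq:D}
0\le D(W)\le\langle G(W)+\lambda W^*,\,W-W^*\rangle .
\end{equation}
The upper bound is \eqref{eq:sub}. The lower bound is first-order optimality: \eqref{eq:split} at $W^*+\varepsilon(W-W^*)$ gives $0\le\varepsilon D(W)+\frac\lambda2\varepsilon^2\|W-W^*\|^2$, and we divide by $\varepsilon$ and let $\varepsilon\downarrow0$. Taking $W=0$ in \eqref{eq:D} shows that $\lambda\|W^*\|\le\|G(0)\|$. Hence $E_t=G(W_t)+\lambda W^*$ satisfies $\|E_t\|^2\le M$, where $M=32K$.

\emph{The telescoping sum.} Put $X_t=\lambda t(W_t-W^*)$, so that $X_0=0$. Before projection, the update \eqref{eq:update} says exactly that $X_{t+1}=X_t-E_t$, and projection can only shorten $X_{t+1}$. By \eqref{eq:D},
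\[
\|X_{t+1}\|^2\le\|X_t-E_t\|^2\le\|X_t\|^2-2\lambda t\,D(W_t)+M .
\]
Summing over $0\le t<u$ yields
\begin{equation}\label{eq:key}
\|X_u\|^2+2\lambda\sum_{t=1}^{u-1}t\,D(W_t)\le Mu\qquad(u\ge1).
\end{equation}
Both terms on the left are nonnegative, so each is at most $Mu$. By \eqref{eq:split},
\[
\sum_{t=1}^Tt\big(\Lo(W_t)-\Lo(W^*)\big)
=\sum_{t=1}^Tt\,D(W_t)+\sum_{t=1}^T\frac{\|X_t\|^2}{2\lambda t}
\le\frac{M(T+1)}{2\lambda}+\frac{MT}{2\lambda}.
\]
The weights $t$ add up to $T(T+1)/2$, so the smallest gap is at most $2M/(\lambda T)=64K/(\lambda T)$.

\emph{The radius.} For $\rho=\infty$, the inequality $D(0)\ge0$ gives $\lambda\|W^*\|^2\le H(0)\le4$. So every ball of radius at least $2/\sqrt\lambda$ contains the unconstrained minimizer.

\emph{The running time.} Store $w_c=\sum_is_{i,c}\,\phi(\og_{i,c})$ by its coefficients. All scores $F_{i,c}=\sum_hs_{h,c}\,k(\og_{h,c},\og_{i,c})$ are computed in $\Oh(n^2C)$ time, and they give $\|W\|^2=\sum_{i,c}s_{i,c}F_{i,c}$. For each bag, sort the $C$ numbers $z_p=F_{i,p}-1$ and $z_q=F_{i,q}+1$. One scan then gives every $\theta_{i,c}$ and the loss $\ell_i=\sum_c\theta_{i,c}z_c$. Thus $\Lo(W)$ is known, and the best iterate can be kept. The update is $s\leftarrow(1-1/t)s-\theta/(\lambda tn)$, followed by a rescaling for the projection. Since $1-1/t=0$ at $t=1$, a model carried over from the previous round enters only through its scores. Each iteration therefore costs $\Oh(n^2C+nC\log C)$.
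\end{proof}

\citet{wang2020} regard $K$, $R$, $C$ and $\lambda$ as constants, and under that convention Theorem~\ref{thm} gives their statement directly. It also gives their displayed bounds $\Oh(K^2/(\lambda\sigma))$ and $\Oh(n^2K^2RC/(\lambda\sigma))$ with absolute implied constants whenever $K\ge1$ and $C\le2^n$, iteration counts being rounded up as usual. The condition on $C$ only absorbs the cost of sorting. The condition $K\ge1$ holds for every normalized kernel, and Section~3.2 shows that the dependence $K^2$ is false as $K\to0$.

\section{Comparisons}

\subsection{Baseline Proofs}

Table~\ref{tab} lists the ingredients of the available arguments. The shortest earlier route we know to Theorem~\ref{thm} is that of \citet{rakhlin2012}. It bounds the initial distance to the optimum, proves $\|W_t-W^*\|^2=\Oh(1/t)$ by induction (their Lemma~1), and then sums a regret inequality over a final segment of the iterates and estimates a harmonic sum (their Theorem~5). Inequality \eqref{eq:key} replaces all three stages. We also use a distance estimate, but it is simply the first term of \eqref{eq:key}.

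\begin{table}[ht]
\centering\small
\caption{Ingredients of the convergence proofs.}\label{tab}
\begin{tabular}{lccccc}
\toprule
Proof & Step size & Rate & \shortstack{Separate\\distance lemma} & \shortstack{Harmonic\\sums} & \shortstack{Prior bound\\on $\|W_t\|$}\\
\midrule
Wang et al. & $1/(\lambda t)$ & $\ln T/T$ & no & yes & yes\\
Rakhlin et al. & $1/(\lambda t)$ & $1/T$ & yes & yes & yes\\
Shamir and Zhang & $1/(\lambda t)$ & $1/T$ & yes & yes & yes\\
Lacoste-Julien et al. & $2/(\lambda(t+1))$ & $1/T$ & no & no & yes\\
This paper & $1/(\lambda t)$ & $1/T$ & no & no & no\\
\bottomrule
\end{tabular}
\end{table}

The last column reflects that the baselines need a bound on the full subgradient $\lambda W_t+G(W_t)$. That bound comes from the projection or from another induction \citep[Appendix~A]{lacoste2012}. Our increment $E_t$ contains the fixed vector $\lambda W^*$ in place of $\lambda W_t$. The three general baselines also treat stochastic subgradients, which cfMGML does not use. None of the listed ingredients disappears when their proofs are specialized to exact subgradients.

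\subsection{Results and Analysis}

One example explains two differences between Theorem~\ref{thm} and the printed version. It plays no part in the proof. Take one bag containing one graph $g$ with $k(g,g)=K$, and let $C=2$ and $Y_1^+=\{1\}$. By symmetry, the minimizer over any ball $\Omega$ has scores of the form $(x,-x)$. For such models,
\[
\Lo=\frac{\lambda x^2}{K}+4|1-x|_+,\qquad \|W\|^2=\frac{2x^2}{K}.
\]

\noindent\textbf{Comparison on the Projection Radius.} \citet{wang2020} use the radius $\sqrt{2/\lambda}$, based on the value $\Lo(0)=1$. In fact $\Lo(0)$ can equal $4$, and this ball can miss the unconstrained minimizer. For $K=1$ and $\lambda=2$, the minimum is $2$, attained at $x=1$. The ball allows only $|x|\le1/\sqrt2$, where $\Lo\ge5-2\sqrt2>2$. Theorem~\ref{thm} covers the printed radius, with the optimum taken over that ball. It gives the unconstrained optimum when the radius is $2/\sqrt\lambda$ or the projection is omitted.

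\medskip
\noindent\textbf{Comparison on the Kernel Bound.} Take $\lambda=\sqrt2K$, $W_0=0$ and no projection. The minimizer is $x=1$. The iterates are $x_t=\sqrt2\,N_t/t$, where $N_t=\#\{0\le u<t:x_u\le1\}$. Since $\sqrt2$ is irrational, no iterate is optimal. The gaps do not depend on $K$, so the number of iterations needed for accuracy $\sigma$ is independent of $K$ and is unbounded as $\sigma\to0$. Yet for fixed $\sigma$, the quantity $K^2/(\lambda\sigma)$ tends to zero with $K$. Hence no bound $\Oh(1+K^2/(\lambda\sigma))$ holds uniformly for small $K$. The linear dependence in Theorem~\ref{thm} holds for all $K$ and improves on the printed one when $K>1$.

\section{Related Work}

\textbf{Subgradient Descent.} The logarithmic bound of Pegasos \citep{pegasos} comes from the regret analysis of \citet{hazan2007}. \citet{rakhlin2012} removed the logarithm for the step size $1/(\lambda t)$. Weighting the iterates in proportion to $t$, as we do, is due to \citet{lacoste2012} and \citet{shamir2013}. Theorem~4 of the latter gives the $1/T$ rate for such weights at the present step size, by way of bounds on suffix averages. Linearizing a regularizer at the optimum, which produces our $D$ and $E_t$, also appears in \citet{grimmer2023}. Their weights are tied to the step size and are uniform for $1/(\lambda t)$, so their bound keeps the logarithm in that case. For general strongly convex objectives, the \emph{last} iterate cannot avoid the logarithm \citep{harvey2019}, even with another step-size sequence fixed independently of the horizon \citep{defeo2026}. Like the original proof, ours bounds the best iterate and makes no claim about the objective value of the last.

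\medskip
\noindent\textbf{Perceptron Arguments.} A sum of bounded vectors has at most linearly growing squared length if each new vector has nonpositive inner product with the current sum. This is the classical argument of \citet{novikoff1962} for the perceptron, and it also underlies the approachability theorem of \citet{blackwell1956}. The additive form of the update for $\lambda tW_t$ is likewise known, and \citet{wang2020} use it to work with kernels. The closest precedent for our recursion is \citet{panagiotakopoulos2013}. They view Pegasos as a margin perceptron and apply the squared-length argument to $\lambda tW_t$ to bound the norm of the iterates. The step taken here is to center that vector at $W^*$ and keep the cross terms, so that the same calculation bounds the objective gap.

\section{Conclusion}

We proved the convergence theorem for the descent step of cfMGML, at its original step size, from the single inequality \eqref{eq:key}. The resulting bound $64K/(\lambda T)$ has no logarithmic factor and does not depend on the number of classes. The rate uses the rank loss only through \eqref{eq:sub}, so the same proof applies to any convex loss with bounded subgradients and a squared-norm regularizer.

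\end{document}
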